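# Causal Multi-Task Demand Learning without Outcome Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider many pricing tasks, each with its own linear demand curve and a few prices that may depend arbitrarily on that curve. Gupta and Kamble (2026) learn the conditional mean of the demand parameters after hiding two outcomes in every task. We show that, when prices are committed before the shocks occur, the conditional mean given *all* outcomes can usually be learned, with the shock distributions unknown.

We determine exactly which outcomes must be hidden. With three distinct prices, none. With two observations, none if the inverse relative price gap has infinite mean, and both otherwise. For every admissible mask we give an observable loss whose unique minimizer is the target, and we prove that empirical minimization is consistent.

We also find the minimax regret up to a subpolynomial factor. Suppose the demand parameters are bounded and depend $\beta$-smoothly on $q$ inputs, and each shock is a Gaussian of unknown variance plus an arbitrary bounded variable. With $N$ tasks the regret is $N^{-2\beta/(2\beta+q)+o(1)}$, which is $N^{-1+o(1)}$ for a fixed design. The main tool is a regret–Hellinger inequality between models with different noise laws.

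## 1 Introduction

A retailer typically sees each store or product at only a few prices, chosen by someone who knew more about local demand than the data record. Separate regressions are then too noisy, and pooled regressions are confounded.

Gupta and Kamble (2026), henceforth GK, address this by showing a meta-learner every price while withholding two demand outcomes. Their main theorem identifies the conditional mean of the demand parameters given this masked input, and proves consistency without a rate. Their second theorem shows that revealing more can break their squared loss. As they point out, it does not say whether richer targets are identified. The question matters most when data are scarce: with two observations per task, their predictor never sees that task's sales.

We make three contributions.

1. We extend GK's identification and consistency theorem to every mask that contains a *critical mask* $S^\ast$, determined by the price distribution (Theorem 1). The critical mask is empty in all of GK's simulation designs, including those with two observations.
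2. We show that for every other fixed mask the target is not identified by any method (Theorem 2).
3. We prove upper and lower bounds on the regret against the fully informed Bayes rule, matching up to $N^{o(1)}$ (Theorem 3). Neither unmasking nor ignorance of the shock laws changes the exponent.

We add two conditions to GK's model. The shocks are independent of the prices, as in both pricing schemes that GK give as examples. Demand has an exponential lower tail, which is automatic if it is nonnegative. Proposition 1 shows that neither condition can be dropped.

## 2 Related Work

**Masked supervision.** GK's estimator, DCMOML, belongs to a family of methods that predict held-out measurements from the remaining ones, including Noise2Self (Batson and Royer, 2019) and Aurora (Ignatiadis et al., 2023). Their regression targets omit the held-out measurements from the conditioning set.

**Random-coefficient panels.** Arellano and Bonhomme (2012) identify the distribution of correlated random coefficients when there are more periods than coefficients and characteristic functions do not vanish. Under those conditions, identification of the full posterior mean with three distinct prices follows from their work, and we do not claim it. Units whose regressors barely move were used for identification by Evdokimov (2010) and Graham and Powell (2012). Botosaru and Powell (2026) use them to identify coefficient densities, allowing dependent shocks. Their sufficient conditions include continuity near singular designs and a directional support condition, which fails for two observations with regressors $(1,p)$. They leave large-sample theory open. Our criterion is necessary and sufficient and involves no continuity.

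**Deconvolution with unknown noise.** Our calibration step adapts the log-derivative form of Kotlarski's (1967) identity; see Li and Vuong (1998) and, for a version as moment restrictions, Kato et al. (2021). Evdokimov and White (2012) and Gaillac and Gautier (2021) relax its nonvanishing conditions. Gassiat et al. (2022) and Capitao-Miniconi et al. (2024) use analyticity to estimate the latent density under unknown noise. With a Gaussian noise component, latent densities of finite smoothness can be estimated only at logarithmic rates, so that route does not give Theorem 3.

**Empirical Bayes regret.** For known Gaussian noise, nearly parametric regret follows from inequalities that bound regret by Hellinger distance (Jiang and Zhang, 2009; Soloff et al., 2025), recently made sharp by Chen and Wu (2026). Ho (2025) and Song et al. (2026) allow unknown variances but keep normality. Chen et al. (2026) allow non-normal, unit-specific errors. Their bound is of order $1/N+1/K$ up to logarithms, with $K$ measurements per unit, so it does not vanish for fixed $K$. Raphan and Simoncelli (2011) and Torres (2026) give Fourier formulas for posterior means under general known noise, which underlie our loss. We know of no earlier nearly parametric regret bound, for fixed $K$ and against the fully informed Bayes rule, with both the prior and the noise law in nonparametric classes like ours.

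## 3 Model

**Tasks, Data, and Notation.** We observe $N$ i.i.d. tasks and suppress the task index. A task consists of a Euclidean input $X$ and demands $D=(D_1,\dots,D_K)$, with $K\ge2$. The input determines the covariates $Z$ and the prices $p_1,\dots,p_K$, which almost surely are not all equal. We write $\mathbb E_N$ for the average over tasks and $i=\sqrt{-1}$.

**Structural Demand Model.** Let $P$ be the $K\times2$ matrix with rows $P_k^\top=(1,p_k)$. Demand is
$$D=m+\epsilon,\qquad m=P\Theta,$$
where $\Theta=(\theta^0,\theta^1)^\top$ is latent. The joint law of $(X,\Theta)$ is unknown, so prices may be arbitrarily confounded.

**Assumption 1 (Committed prices).** The variables $\epsilon_1,\dots,\epsilon_K$ and $(X,\Theta)$ are mutually independent. Each shock has mean zero and finite variance.

The shock laws are unknown and may differ across $k$. GK require this independence with $Z$ in place of $X$, together with a conditional mean restriction at two prices, which they call local exogeneity. Assumption 1 is stronger. It covers their pre-committed prices. It also covers their final probe pair after an adaptive history, by putting the history in $X$ and taking $K=2$.

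**Assumption 2 (Moments).** (a) $\mathbb E\|\Theta\|^2+\mathbb E\|m\|^2<\infty$. (b) For some $c>0$ and all $k$, $\mathbb E[e^{-cD_k}\mid X]<\infty$ almost surely.

Part (a) is GK's moment condition. Part (b) concerns only observables.

**Causal Target and Objective.** A *mask* is a fixed set $S\subseteq\{1,\dots,K\}$. The learner's information, its target, and the regret of a predictor $g$ are
$$W=(X,(D_k)_{k\notin S}),\qquad g^\ast(W)=\mathbb E[\Theta\mid W],\qquad \mathcal R(g)=\mathbb E\|P(g(W)-g^\ast(W))\|^2 .$$
Thus $\mathcal R(g)$ is the excess mean squared error for the noiseless demands. When $S=\emptyset$, $g^\ast$ is the Bayes rule of an oracle that knows the entire data-generating process.

## 4 Baseline Approaches and Challenges

**Masked Regression.** DCMOML hides two outcomes and regresses on the rest. Its limiting error can exceed that of the oracle by an arbitrarily large factor (Appendix A).

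**Unmasked Regression.** With $S=\emptyset$, the squared loss $\mathbb E\|D-Pg(W)\|^2$ is minimized by per-task least squares, so nothing is transferred across tasks. The correct residual $D_k-P_k^\top g^\ast(W)=\mathbb E[\epsilon_k\mid W]$ is correlated with the input $D_k$. A valid loss must specify how large that correlation should be, and this depends on the unknown shock law.

## 5 Causal Identification

**The Critical Mask.** Call index $k$ *isolated* if, almost surely, all prices $p_j$ with $j\ne k$ coincide. Both indices are isolated when $K=2$, and at most one is when $K\ge3$. For isolated $k$ and any $j\neq k$, define the relative gap
$$\rho_k=\frac{|p_k-p_j|}{1+|p_k|+|p_j|}\in(0,1).$$
Put $\alpha=1$ if $K=2$ and $\alpha=2$ if $K\ge3$. The critical mask is
$$S^\ast=\{k:\ k\text{ is isolated and }\mathbb E\rho_k^{-\alpha}<\infty\}.$$

**Identification via Cross-Task Calibration.** We build the loss in two steps.

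*Step 1: A moment equation for a revealed outcome.* Let $\varphi_k(t)=\mathbb Ee^{it\epsilon_k}$ and $a_k(t)=\mathbb E[\epsilon_ke^{it\epsilon_k}]$. For $k\notin S$ and a frequency vector $u$, let $u_k$ denote the coordinate that multiplies $D_k$ in $u^\top W$. Since $\epsilon_k$ is independent of $u^\top W-u_k\epsilon_k$,
$$B_k(u_k)\,\mathbb E[\epsilon_ke^{iu^\top W}]=A_k(u_k)\,\mathbb E[e^{iu^\top W}]\quad\text{whenever } A_k\varphi_k=B_ka_k. \tag{1}$$

*Step 2: Estimating such a pair $(A_k,B_k)$.* If $k$ is not isolated, let $M=I-P(P^\top P)^{-1}P^\top$ and set
$$\widehat A_k(t)=\mathbb E_N[(MD)_ke^{itD_k}],\qquad \widehat B_k(t)=\mathbb E_N[M_{kk}e^{itD_k}]. \tag{2}$$

If $k$ is isolated, then $M_{kk}=0$, and we upweight tasks with small gaps instead. A task lies in *shell* $l\ge1$ if $2^{-l}\le\rho_k<2^{1-l}$. Its weight is $\omega=2^{\alpha l}$ if this is at most $N^{1/4}$, and $\omega=0$ otherwise. Fix $j\ne k$. For $K\ge3$, let $R=D_k-D_{j'}$ with $j'\notin\{j,k\}$. For $K=2$, let $R$ be $D_k$ minus its sample mean within the task's shell. With the convention $0/0=0$, set
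$$\widehat A_k(t)=\frac{\mathbb E_N[\omega Re^{it(D_k-D_j)}]}{\mathbb E_N\omega},\qquad \widehat B_k(t)=\frac{\mathbb E_N[\omega e^{it(D_k-D_j)}]}{\mathbb E_N\omega}. \tag{3}$$

### 5.1 The estimator: Calibrated Meta-Learning

**Definition 1.** Fix $S\supseteq S^\ast$ and a class $\{g_\Lambda:\Lambda\in\mathcal H\}$ of functions of $W$. For $k\notin S$ use (2) or (3). For $k\in S$ use the constants $\widehat A_k=0$ and $\widehat B_k=1$. Let $r_k(g)=D_k-P_k^\top g(W)$, and let $\gamma$ be the standard Gaussian measure. The *calibrated meta-learner* $\widehat g$ minimizes, over the class,
$$\widehat{\mathcal J}(g)=\sum_{k=1}^K\int\Big|\widehat B_k(u_k)\,\mathbb E_N[r_k(g)e^{iu^\top W}]-\widehat A_k(u_k)\,\mathbb E_N[e^{iu^\top W}]\Big|^2\gamma(du).$$

This is an integrated moment criterion in the sense of Bierens (1982). It is convex and quadratic in $g$, and never divides by a characteristic function. Its population version $\mathcal J$ uses $\mathbb E$ and the limits of $\widehat A_k,\widehat B_k$, which exist by Lemma 1.

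### 5.2 Main results: Identification, Minimal Masking, and Minimax Regret

All proofs are in Appendix B.

**Theorem 1 (Identification and consistency).** *Suppose Assumptions 1 and 2 hold and $S\supseteq S^\ast$.*

1. ***Identification.*** *Among functions with $\mathbb E\|Pg(W)\|^2<\infty$, $g^\ast$ is the almost surely unique minimizer of $\mathcal J$. Hence the law of $(X,D)$ determines $\mathbb E[\Theta\mid W]$.*
2. ***Consistency under realizability.*** *Suppose the class contains $g^\ast$, and each residual class $\{r_k(g_\Lambda):\Lambda\in\mathcal H\}$ is Glivenko–Cantelli with a square-integrable envelope. Then $\mathcal R(\widehat g)\to0$ in probability, and $\widehat g(W^\circ)-g^\ast(W^\circ)\to0$ in probability for a new task $W^\circ$.*

**Theorem 2 (Minimal masking).** *Fix any law of $X$ and any mask $S$ that does not contain $S^\ast$. There are two processes with this law of $X$ that satisfy Assumptions 1 and 2, have the same law of $(X,D)$, and have different targets $g^\ast$.*

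Together the theorems classify all price distributions. DCMOML hides two outcomes in every row below.

| Design | Outcomes that must be hidden |
|---|---|
| $K\ge3$, no isolated index (for example, three distinct prices with positive probability) | none |
| $K\ge3$, $k$ isolated, $\mathbb E\rho_k^{-2}=\infty$ | none |
| $K\ge3$, $k$ isolated, $\mathbb E\rho_k^{-2}<\infty$ | $D_k$ only |
| $K=2$, $\mathbb E\rho_1^{-1}=\infty$ | none |
| $K=2$, $\mathbb E\rho_1^{-1}<\infty$ | both |

**Remark 1 (Close prices help).** With bounded prices and nondegenerate shocks, the fourth row is exactly the case in which the per-task slope error $(\epsilon_1-\epsilon_2)/(p_1-p_2)$ is not integrable. The tasks that ruin per-task regression are those that reveal the shock laws. In the last row, GK's mask is necessary for every procedure, not only for their loss.

**Proposition 1 (The added conditions are needed).** *(a) Let $K=2$ with constant $Z$, and weaken Assumption 1 to GK's shock independence and local exogeneity. For every price law and every $S\ne\{1,2\}$, the target is not identified. (b) Without Assumption 2(b), $\mathbb E[\Theta\mid X,D]$ is not identified even for three fixed distinct prices.*

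To obtain rates we restrict the model. Fix $\beta>0$, an integer $q\ge0$, and $L\ge1$, and let $\ell=\lceil\beta\rceil-1$. We write $\|F\|_{C^\beta}\le L$ if all derivatives of order at most $\ell$ are bounded by $L$ and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

Let $X\in[0,1]^q$, and let the prices be known $C^\beta$ functions of $X$. The case $q=0$ is a fixed design, with $dx$ a unit point mass. We require that for each $k$ there are $x_k\in[0,1]^q$ and $v\in\mathbb R^K$ with
$$v_k=1,\qquad P(x_k)^\top v=0. \tag{4}$$
This holds if some input has three distinct prices. It also holds if all prices coincide at some input, and hence for every $K\ge2$ when the prices are coordinates of $X$.

Let $\mathcal P$ be the class of processes that satisfy Assumption 1 and the following conditions.

- (i) $X$ has a density with values in $[1/L,L]$.
- (ii) Given $X=x$, $\Theta$ is distributed as $F(x)$, for a random function $F$ of arbitrary law with $\|F\|_{C^\beta}\le L$ almost surely.
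- (iii) Each $\epsilon_k$ is the sum of independent variables $\mathcal N(0,\sigma_k^2)$ and $U_k$, where $\sigma_k\in[1/L,L]$ and $U_k$ has an arbitrary mean-zero law on $[-L,L]$.

**Theorem 3 (Minimax regret with unknown shocks).** *Let $S=\emptyset$ and assume (4). There are constants $c,C>0$, depending only on $(\beta,q,L,K)$ and the price functions, such that for all $N\ge16$,*
$$c\,N^{-\frac{2\beta}{2\beta+q}}\ \le\ \inf_{\widehat g}\sup_{\mathcal P}\mathbb E\,\mathcal R(\widehat g)\ \le\ N^{-\frac{2\beta}{2\beta+q}}\exp\!\big(C\sqrt{\log N}\,\log\log N\big).$$

**Remark 2 (Scope of the rate).** The upper bound is attained by a weighted sieve likelihood estimator, defined in the proof, and not by Definition 1. The lower bound holds even with known Gaussian shocks, and even for GK's masked target. For $q=0$ the prior is an arbitrary law on a square. If $P^\top P$ is uniformly positive definite, the same bounds hold for $\mathbb E\|\widehat g(W)-g^\ast(W)\|^2$.

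The upper bound rests on a cancellation. Recovering the shock law would require dividing by $\varphi_k$, which decays like a Gaussian. In the posterior mean that factor cancels. The remaining divisors are Fourier transforms of compactly supported measures, and these are bounded below by $N^{-o(1)}$ on a suitable complex segment.

## 6 Conclusion

Under committed prices, outcome masking is necessary only for the price distributions in two rows of the table. Elsewhere the fully informed Bayes rule can be learned. Over the class $\mathcal P$, it can be learned at the rate of ordinary nonparametric regression, up to a subpolynomial factor.

The results have limits. Shock laws must be common across tasks. With an isolated index, the analyst must know whether an inverse moment diverges, which no finite sample can settle. The estimator in Theorem 3 uses $\beta$ and $L$, and we do not claim that it is computationally efficient. We report no experiments. Whether the subpolynomial factor can be reduced to a power of $\log N$ is open.

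## Appendix A: Illustrative example

Take GK's example with general noise levels. Let $K=2$, $\theta^1=-1$ and $\theta^0\sim\mathcal N(10,1)$. Each price is $\theta^0/2$ plus independent $\mathcal N(0,\tau^2)$ noise, and the shocks are $\mathcal N(0,\sigma^2)$. The masked and unmasked targets have intercept mean squared errors
$$\Big(1+\frac1{2\tau^2}\Big)^{-1}\qquad\text{and}\qquad\Big(1+\frac1{2\tau^2}+\frac2{\sigma^2}\Big)^{-1}.$$
Their ratio is unbounded as $\sigma\to0$. The price gap has a positive continuous density at zero, so $\mathbb E\rho_1^{-1}=\infty$ and Theorem 1 applies with $S=\emptyset$.

In GK's simulations the price gaps are also conditionally centered Gaussians, so $S^\ast=\emptyset$ for every $K\geq2$. Assumption 2(b) holds there because $\Theta$ and $\epsilon$ have Gaussian tails, which makes $e^{-cD_k}$ integrable on each event $\{|p_k|\le n\}$.

## Appendix B: Proofs of Main Results

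**Conventions.** Empirical minimizers are assumed to exist, and estimators and suprema to be measurable. The regret of a fitted predictor is computed on a new task with the training data held fixed. Constants $C$ may change from line to line.

### B.1 Identification and consistency

**Lemma 1 (Calibration).** *Under Assumptions 1 and 2(a), let $k\notin S^\ast$. The estimators (2) or (3) converge in probability, in $L^2(\gamma)$, to bounded continuous functions $A_k,B_k$ with $A_k\varphi_k=B_ka_k$ and $B_k(0)>0$.*

*Proof.* **Case 1: $k$ is not isolated.** Put $b(t)=\mathbb E[M_{kk}e^{itm_k}]$. We have $MD=M\epsilon$, and $\mathbb E[M_{kj}\epsilon_je^{itD_k}]=0$ for $j\ne k$. So the averages in (2) have means $A_k=ba_k$ and $B_k=b\varphi_k$, and variances $O(1/N)$ uniformly in $t$.

If $M_{kk}=0$, the $k$th unit vector lies in the column space of $P$. Then a nonzero affine function vanishes at every $p_j$ with $j\ne k$, so those prices coincide. Since $k$ is not isolated, $B_k(0)=\mathbb EM_{kk}>0$.

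**Case 2: $k$ is isolated.** Put $A_k(t)=a_k(t)\varphi_j(-t)$ and $B_k(t)=\varphi_k(t)\varphi_j(-t)$, which have the required properties. Because $k\notin S^\ast$, we have $\Gamma_N:=\mathbb E\omega\to\infty$.

Let $\Delta=m_k-m_j$ and $Y=|\theta^1|+2|\theta^0|+|m_k|+|m_j|\in L^2$. Then $|\Delta|\le\rho_kY$ and $\omega\rho_k^\alpha\le2^\alpha$. Write $\mathbb E_\omega[\cdot]=\mathbb E[\omega\,\cdot]/\Gamma_N$. By Jensen's inequality,
$$\mathbb E_\omega|\Delta|\le(\mathbb E_\omega|\Delta|^\alpha)^{1/\alpha}\le2(\mathbb EY^\alpha/\Gamma_N)^{1/\alpha}\to0.$$
Hence $\mathbb E_\omega e^{it\Delta}\to1$ in $L^2(\gamma)$, and $\mathbb E_\omega e^{it(D_k-D_j)}=B_k(t)\,\mathbb E_\omega e^{it\Delta}\to B_k(t)$.

If $K\ge3$, then $R=\Delta+\epsilon_k-\epsilon_{j'}$, so in $L^2(\gamma)$
$$\mathbb E_\omega[Re^{it(D_k-D_j)}]=A_k(t)\,\mathbb E_\omega e^{it\Delta}+B_k(t)\,\mathbb E_\omega[\Delta e^{it\Delta}]\to A_k(t).$$

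If $K=2$, let $\bar m$ be the conditional mean of $m_k$ given the shell. Then
$$\mathbb E_\omega[(D_k-\bar m)e^{it(D_k-D_j)}]=A_k(t)\,\mathbb E_\omega e^{it\Delta}+B_k(t)\,\mathbb E_\omega[(m_k-\bar m)(e^{it\Delta}-1)],$$
where we used $\mathbb E_\omega[m_k-\bar m]=0$. The last expectation has modulus at most $2|t|\,\mathbb E[Y|m_k-\bar m|]/\Gamma_N$, which tends to zero in $L^2(\gamma)$. Replacing $\bar m$ by the sample shell mean changes the numerator in (3) by at most
$$\sum_{l:\,2^l\le N^{1/4}}2^l\,\big|\mathbb E_N[(D_k-\bar m)\mathbf 1\{\text{shell }l\}]\big|.$$
This has expectation $O(N^{-1/4})$.

Finally, $\omega\le N^{1/4}$, so each remaining i.i.d. average has variance $O(N^{-1/2})$ uniformly in $t$. Since $\Gamma_N\to\infty$, the ratios in (3) have the stated limits. ∎

**Proof of Theorem 1.** For $k\in S$, put $A_k=0$ and $B_k=1$.

**Step 1: the loss as a quadratic form.** Since $Pg^\ast(W)=\mathbb E[m\mid W]$, the function $g^\ast$ is admissible and $\mathbb E[r_k(g^\ast)\mid W]=\mathbb E[\epsilon_k\mid W]$. For $k\notin S$, the $k$th integrand of $\mathcal J(g^\ast)$ vanishes by (1) and Lemma 1. For $k\in S$, it vanishes because $\mathbb E[\epsilon_k\mid W]=0$. So, with $h=P(g(W)-g^\ast(W))$,
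$$\mathcal J(g)=J(h):=\sum_k\int|B_k(u_k)|^2\,\big|\mathbb E[h_ke^{iu^\top W}]\big|^2\gamma(du).$$

**Step 2: uniqueness.** Let $h$ be any square-integrable, $W$-measurable vector with $J(h)=0$. The integrands are continuous, so they vanish for every $u$. For $k\in S$, uniqueness of Fourier transforms gives $h_k=0$.

For $k\notin S$, write $W=(D_k,W')$ and choose $t_0>0$ with $B_k\ne0$ on $(-t_0,t_0)$. Fourier uniqueness in the coordinates of $W'$ shows that, for every event $E\in\sigma(W')$,
$$\Psi_E(z):=\mathbb E[h_k\mathbf 1_Ee^{izD_k}]=0\qquad\text{for }z\in(-t_0,t_0).$$
Take $E\subseteq\{\mathbb E[e^{-cD_k}\mid X]\le n\}$. On the strip $0\le\operatorname{Im}z\le c/2$, the integrand is dominated by $|h_k|\mathbf 1_E(1+e^{-cD_k/2})$, which is integrable by Cauchy–Schwarz. So $\Psi_E$ is continuous on the strip, holomorphic inside it, and zero on a boundary interval. Schwarz reflection and the identity theorem give $\Psi_E\equiv0$.

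Fourier uniqueness now gives $\mathbb E[h_k\mathbf 1_E\mathbf 1\{D_k\in I\}]=0$ for every Borel set $I$. Letting $n\to\infty$ and using Assumption 2(b) removes the restriction on $E$. These events form a $\pi$-system generating $\sigma(W)$, so $h_k=0$.

As $P$ has rank two, $h=0$ means $g(W)=g^\ast(W)$ almost surely. The functions $A_k,B_k$ are limits of statistics, so $\mathcal J$ depends only on the observable law. This proves part 1.

**Step 3: uniform convergence.** We use the preservation theorem of van der Vaart and Wellner (2000): a continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli if it has an integrable envelope. It shows that, for each $u$,
$$e_{N,k}(u):=\sup_\Lambda\big|(\mathbb E_N-\mathbb E)[r_k(g_\Lambda)e^{iu^\top W}]\big|\to0.$$
If $\bar r$ is the envelope, then $e_{N,k}(u)\le\mathbb E_N\bar r+\mathbb E\bar r$, whose square is uniformly integrable in $N$. Dominated convergence therefore gives $\mathbb E\int e_{N,k}^2\,d\gamma\to0$. Also $\mathbb E|(\mathbb E_N-\mathbb E)e^{iu^\top W}|^2\le1/N$.

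With Lemma 1 and the triangle inequality in $L^2(\gamma)$, this gives
$$\sup_\Lambda\big|\widehat{\mathcal J}(g_\Lambda)^{1/2}-\mathcal J(g_\Lambda)^{1/2}\big|\to0$$
in probability. By realizability, $\mathcal J(\widehat g)\to0$ in probability.

**Step 4: from the loss to the regret.** Let $h_\Lambda=r(g^\ast)-r(g_\Lambda)$. By the preservation theorem, $\{\|h_\Lambda-h_{\Lambda'}\|^2\}$ is Glivenko–Cantelli. So for any $\eta>0$ there is a finite sample on which $\bar r$ is finite and all empirical squared distances are within $\eta^2$ of their expectations. On that sample the class is a bounded subset of a Euclidean space, and has a finite $\eta$-net. This is a $\sqrt2\eta$-net in $L^2$.

Thus $\{h_\Lambda\}$ has compact closure in $L^2$. On that closure $J$ is continuous and, by Step 2, vanishes only at $0$. Hence $\mathcal J(\widehat g)\to0$ forces $\mathcal R(\widehat g)\to0$ in probability.

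The last claim follows as in GK. If $\lambda>0$ is the smallest eigenvalue of $P^\top P$ on the new task, then for all $\eta,t>0$,
$$\mathbb P\big(\|\widehat g(W^\circ)-g^\ast(W^\circ)\|>\eta\big)\le\mathbb P(\lambda\le t)+\mathbb E\min\{1,\mathcal R(\widehat g)/(t\eta^2)\}.$$
Let $N\to\infty$ and then $t\to0$. ∎

### B.2 Minimal masking

**Proof of Theorem 2.** Take $k\in S^\ast\setminus S$ and $j\ne k$. Let $\xi$ be standard normal and independent of $X$. Put $\nu=(-p_j,1)^\top/(p_k-p_j)$. Then $P\nu$ is the $k$th unit vector and $\|\nu\|\le1/\rho_k$.

**Case 1: $K\ge3$.** In the first process, $\Theta=0$, $\epsilon_k=\xi$, and the other shocks vanish. In the second, $\Theta=\xi\nu$ and all shocks vanish. Since $\mathbb E\rho_k^{-2}<\infty$, both satisfy the assumptions. They generate the same data, and their targets are $0$ and $D_k\nu$.

**Case 2: $K=2$.** Relabel so that $k=1$, and put $\lambda_\pm=(\rho_1^{-1/2}\pm\rho_1^{1/2})/2$. Then $\lambda_+^2-\lambda_-^2=1$. With another independent standard normal $\xi'$, consider the two processes
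$$m=(\lambda_-,\lambda_+)\xi,\ \ \epsilon=(\xi',0)\qquad\text{and}\qquad m=(\lambda_+,\lambda_-)\xi,\ \ \epsilon=(0,\xi').$$
In each, $\Theta=(m_2,0)^\top+(m_1-m_2)\nu$ solves $P\Theta=m$. Both $\|\Theta\|$ and $\|m\|$ are at most $2\rho_1^{-1/2}|\xi|$, so they are square integrable.

In both processes $D$ is, given $X$, a centered Gaussian vector with variances $\lambda_+^2$ and covariance $\lambda_+\lambda_-$. So the assumptions hold and the observable laws agree. Now $P_1^\top g^\ast(W)=D_1-\mathbb E[\epsilon_1\mid W]$. The subtracted term is zero in the second process. It is not almost surely zero in the first, where $\mathbb E[\epsilon_1D_1]=1$. ∎

**Proof of Proposition 1.** (a) Take $k\notin S$ and repeat Case 1 with $\rho_k\xi$ in place of $\xi$. Now $\|\Theta\|\le|\xi|$ for every price law. In both processes the shocks and $(Z,\Theta)$ are mutually independent, and each shock has mean zero given the prices and the other demand. These are GK's conditions, and the targets differ as before.

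(b) Let the prices be $(-1,0,1)$. Let $\pi$ be the density proportional to $(\sin(y/4)/y)^4$, convolved with the uniform law on $[-1,1]$. It is even, $\pi(y)\asymp(1+|y|)^{-4}$, and its characteristic function vanishes outside $[-1,1]$. Put $t^\ast=(10,100,1000)$. For $s\in\{0,1\}$ and small $\eta>0$, give $\epsilon_k$ and $\Theta$ the densities
$$\pi(y)+\eta\,\pi(y-s)\cos(t_k^\ast y),\qquad \big[\pi(\theta^0)+\eta\,\pi(\theta^0+s)\cos(t^{\ast\top}P\theta)\big]\pi(\theta^1).$$
These are probability densities with mean zero and finite variance.

The characteristic function of $D$ is $\varphi_\Theta(P^\top t)\prod_k\varphi_k(t_k)$. It vanishes unless each $t_k$ is within $1$ of $\{0,\pm t_k^\ast\}$ and $\sum_kt_k$ is within $1$ of $\{0,\pm1110\}$. This forces $t$ to be near $0$ or $\pm t^\ast$.

Near $0$, no factor involves $s$. Near $\pm t^\ast$, the shocks contribute the phase $\exp(is\sum_k(t_k\mp t^\ast_k))$, and $\Theta$ contributes its inverse. So the law of $D$ does not depend on $s$. However, $\mathbb E[\epsilon_1e^{it^{\ast\top}D}]=s(\eta/2)^4$, so $\mathbb E[\epsilon_1\mid D]$ does depend on $s$. ∎

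### B.3 A regret–Hellinger inequality with unknown shocks

We first record a standard minimum-modulus estimate of Cartan type.

**Lemma 2.** *Let $\Psi$ be entire, with $\Psi(0)=1$ and $|\Psi(z)|\le Le^{L|z|}$. For every $R\ge2$, every real interval of length one contains an $s$ such that $|\Psi(t+is)|\ge e^{-C(L)R\log R}$ for all real $t$ with $|t+is|\le R$.*

*Proof.* Let $z_1,\dots,z_n$ be the zeros in $|z|\le4R$, with multiplicity. Jensen's formula at radius $8R$ gives $n\le CR$. Write $\Psi(z)=\Psi_0(z)\prod_j(1-z/z_j)$. Each factor in the product has modulus at least one on $|z|=8R$, so $|\Psi_0|\le e^{CR}$ inside that circle.

The function $CR-\log|\Psi_0|$ is nonnegative and harmonic on $|z|<4R$, and equals $CR$ at $0$. Harnack's inequality gives $|\Psi_0|\ge e^{-C'R}$ on $|z|\le R$. Choose $s$ at distance at least $1/(4n+4)$ from every $\operatorname{Im}z_j$. On the line $\operatorname{Im}z=s$, each of the $n$ factors then has modulus at least $1/(16R(n+1))$. ∎

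Consider two models with the same price functions, and mark the second by tildes. Let $f(y\mid x)$ and $\tilde f(y\mid x)$ be their conditional densities of $D$, and put
$$H(x)^2=\int\Big(\sqrt{f(y\mid x)}-\sqrt{\tilde f(y\mid x)}\Big)^2dy .$$

**Lemma 3.** *Suppose both models satisfy Assumption 1, condition (iii), and $\|m\|_\infty\le L$. Fix an index $k$, a vector $v$ with $v_k=1$ and $\|v\|\le L$, and a signed measure $\mu$ on inputs with mass one and total variation at most $L$. Define*
$$\zeta(z)=\int\mathbb E[(v^\top m)e^{izm_k}\mid X=x]\,\mu(dx),$$
*and define $\tilde\zeta$ likewise. Suppose that $\int H\,d|\mu|\le\delta$, and that $|\zeta(z)|,|\tilde\zeta(z)|\le\delta e^{L|z|}$ on $\mathbb C$. Then, for every $x$ and $N\ge16$,*
$$\int\big(\mathbb E[m_k\mid x,y]-\tilde{\mathbb E}[m_k\mid x,y]\big)^2f(y\mid x)\,dy\le e^{C\sqrt{\log N}\log\log N}\Big(H(x)^2+\delta^2+\frac1N\Big),$$
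*where the conditioning is on $X=x$, $D=y$, and $C=C(L,K)$.*

*Proof.* Fix $x$ and drop it from the notation, so that $H=H(x)$. Let $Y=C_1\sqrt{\log N}$, with $C_1$ so large that $\mathbb P(\|D\|_\infty>Y\mid x)\le1/N$. Let $T=C_2Y$, with $C_2\ge2$ chosen in Step 3. We write $\lesssim$ for inequality up to a factor $e^{CT\log T}$, which is a factor of the size allowed in the statement. Fix $y$ with $\|y\|_\infty\le Y$.

**Step 1: choosing a complex line.** Let $\tilde\chi$ be the characteristic function of $\tilde U_k$, and define
$$b(z)=\int\mathbb E[e^{izm_k}\mid X=x']\,\mu(dx'),\qquad \tilde\psi(z)=\frac{\tilde a_k(z)}{\tilde\varphi_k(z)}=i\tilde\sigma_k^2z-i\frac{\tilde\chi'(z)}{\tilde\chi(z)} .$$
The functions $b$, $\tilde\chi$ and $\tilde\chi'$ are entire and bounded by $Le^{L|z|}$, and $b(0)=\tilde\chi(0)=1$.

Put $\tau_j=\max(\sigma_j,\tilde\sigma_j)$, and $s_j=-y_j/(2\tau_j^2)$ for $j\ne k$. Apply Lemma 2 to $b\tilde\chi$, with $R$ a large multiple of $T$. This gives $s_k\in-y_k/(2\tau_k^2)+[0,1]$ such that
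$$|b(t+is_k)|^{-1}+|\tilde\psi(t+is_k)|\lesssim1\qquad\text{for }|t|\le T. \tag{5}$$
Let $V_j=e^{\tau_j^2s_j^2}$, $V=\prod_jV_j$, and $E(y)=\exp(-\sum_jy_j^2/(2\tau_j^2))$. Completing the square gives
$$e^{s^\top y}\,V\le C\sqrt{E(y)}. \tag{6}$$

**Step 2: comparing transforms.** Let $z=t+is$ with $\|t\|_\infty\le T$. Scalar functions below are evaluated at $z_k$. Define
$$G(z)=\mathbb E[e^{iz^\top m}\mid x]\prod_{j\ne k}\varphi_j(z_j),\qquad \Phi(z)=\mathbb E[e^{iz^\top D}\mid x]=G\varphi_k,\qquad \Xi(z)=\mathbb E[\epsilon_ke^{iz^\top D}\mid x]=Ga_k,$$
$$A=\int\mathbb E[(v^\top D)e^{iz_kD_k}\mid x']\,\mu(dx')=ba_k+\zeta\varphi_k,\qquad B=\int\mathbb E[e^{iz_kD_k}\mid x']\,\mu(dx')=b\varphi_k .$$
The formula for $A$ uses $v_k=1$ and the independence and zero mean of the other shocks.

In the second model, $\tilde\Xi=\tilde\Phi\tilde\psi$ and $\tilde A-\tilde B\tilde\psi=\tilde\zeta\tilde\varphi_k$. In the first, $b(a_k-\varphi_k\tilde\psi)=A-B\tilde\psi-\zeta\varphi_k$. Therefore
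$$\Xi-\tilde\Xi=(\Phi-\tilde\Phi)\tilde\psi+\frac Gb\Big[(A-\tilde A)-(B-\tilde B)\tilde\psi-\zeta\varphi_k+\tilde\zeta\tilde\varphi_k\Big]. \tag{7}$$

At any input and for any function $\phi$, Cauchy–Schwarz gives
$$\Big|\int\phi\,(f-\tilde f)\Big|\le H\Big(2\int|\phi|^2(f+\tilde f)\Big)^{1/2}.$$
In both models $D$ is a Gaussian vector plus an independent vector with coordinates bounded by $2L$. Also $\|s\|\le CY$. So, at every input and in both models,
$$\mathbb E[e^{-2s^\top D}\mid x']\lesssim V^2,\qquad \mathbb E[(1+\|D\|^2)e^{-2s_kD_k}\mid x']\lesssim V_k^2 .$$
It follows that $|\Phi-\tilde\Phi|\lesssim HV$ and $|A-\tilde A|+|B-\tilde B|\lesssim\delta V_k$. In addition, $|G|\lesssim V/V_k$ and $|\zeta\varphi_k|+|\tilde\zeta\tilde\varphi_k|\lesssim\delta V_k$. Substituting these bounds and (5) in (7) yields
$$|\Phi-\tilde\Phi|+|\Xi-\tilde\Xi|\lesssim(H+\delta)V. \tag{8}$$

**Step 3: Fourier inversion.** Put $e(y)=\mathbb E[\epsilon_k\mid x,y]$ and $n=ef$. Inverting the Fourier transform of $y'\mapsto n(y')e^{-s^\top y'}$ gives
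$$n(y)=(2\pi)^{-K}\int_{\mathbb R^K}e^{-i(t+is)^\top y}\,\Xi(t+is)\,dt .$$
The same formula relates $f$ to $\Phi$, and both formulas hold in the second model.

Because of the Gaussian components, all four integrands are bounded by $(1+\|t\|)\exp(CY^2-\|t\|^2/(2L^2))$, with $C$ independent of $C_2$. Choose $C_2$ so that the region $\|t\|_\infty>T$ contributes at most $1/N$. On the remaining region use (8) and (6). This gives
$$|n(y)-\tilde n(y)|+|f(y)-\tilde f(y)|\lesssim(H+\delta)\sqrt{E(y)}+1/N. \tag{9}$$

**Step 4: comparing $E$ with $f$.** The events $\{D_j\in[y_j,y_j+1]\}$ have conditional probabilities $\pi_j\lesssim e^{-y_j^2/(2\sigma_j^2)}$ and $\tilde\pi_j\gtrsim e^{-y_j^2/(2\tilde\sigma_j^2)}$ in the two models. Since $|\sqrt{\pi_j}-\sqrt{\tilde\pi_j}|\le H$, we obtain
$$e^{-y_j^2/(2\tau_j^2)}\lesssim e^{-y_j^2/(2\sigma_j^2)}+H^2 .$$
Multiply over $j$, and use $H^2\le2$ and $f(y)\gtrsim\exp(-\sum_jy_j^2/(2\sigma_j^2))$. This gives
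$$E(y)\lesssim f(y)+H^2. \tag{10}$$

**Step 5: conclusion.** Since $m_k=D_k-\epsilon_k$, the two posterior means of $m_k$ differ by $|e-\tilde e|\le2L$. We have
$$f\,(e-\tilde e)=(n-\tilde n)+\tilde e\,(\tilde f-f),\qquad|\tilde e(y)|\le Y+L.$$
If $f(y)\ge H^2+1/N$, then (9) and (10) give $(e-\tilde e)^2f\lesssim(H+\delta)^2+1/N$. Otherwise $(e-\tilde e)^2f\le4L^2(H^2+1/N)$. Integrate over the box $\|y\|_\infty\le Y$, whose volume is $\lesssim1$. Its complement contributes at most $4L^2/N$. ∎

### B.4 Minimax regret

**Proof of Theorem 3.** Write $r_N=N^{-2\beta/(2\beta+q)}\ge1/N$. Steps 1 and 2 use moment matching as in Ghosal and van der Vaart (2001). Step 3 is a weighted form of the likelihood bound of Barron and Cover (1991).

**Step 1: the estimator.** Partition $[0,1]^q$ into cubes of side $w=1/\lceil N^{1/(2\beta+q)}\rceil$. Then $w^{2\beta}\le r_N$ and $w^{-q}/N\le Cr_N$. Let $n=\lceil\log N\rceil$. Call a law on $[-L,L]^d$ *simple* if it has at most $(n+1)^d$ atoms, all in $(L/N)\mathbb Z^d$, with weights in $N^{-2}\mathbb Z$. For fixed $d$ there are at most $\exp((\log N)^C)$ simple laws.

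A *candidate model* consists of the following.

- On each cube $Q$, with center $x_Q$, the law of $\Theta$ given $X=x$ is that of $\sum_{|j|\le\ell}c_j(x-x_Q)^j/j!$. Here $j$ is a multi-index, and the coefficient vector $(c_j)$ has a simple law that may depend on $Q$.
- Each $\sigma_k$ lies in $(1/L+N^{-1}\mathbb Z)\cap[1/L,L]$. Each $U_k$ has a simple law, shifted to have mean zero.

Let $Q_0=[0,1]^q$ and $\lambda_0=1$. For $k\ge1$, let $Q_k$ be a cube containing the point $x_k$ of (4), and let $\lambda_k=w^{-q}$. Choose the candidate whose conditional density $\widehat f$ maximizes, over candidate densities $f'$,
$$\mathbb E_N\Big[\sum_{k=0}^K\lambda_k\mathbf 1\{X\in Q_k\}\log f'(D\mid X)\Big].$$
Let $\widehat g$ be the posterior mean of $\Theta$ under that candidate. The weights enforce accuracy on the cubes where the shock laws are revealed.

**Step 2: approximation.** We construct a candidate $f^\circ$ whose squared Hellinger distance from $f$ is at most $Cr_N$ at every $x$.

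First replace $F$ on each cube by its Taylor polynomial of degree $\ell$. This moves $m$ by at most $Cw^\beta$. By joint convexity of squared Hellinger distance and the Gaussian component, the cost is at most $Cw^{2\beta}$.

Next replace the law of the Taylor coefficients, and the law of each $U_k$, by a law on the same box with the same moments up to degree $n$. By Carathéodory's theorem, $(n+1)^d$ atoms suffice in dimension $d$. At every $x$, this preserves the moments up to degree $n$ of the bounded vector $\xi=((m_k+U_k)/\sigma_k)_k$. Let $\xi'$ be the new vector, let $\phi$ be the standard normal density on $\mathbb R^K$, and let $f_1,f_2$ be the convolutions of the two laws with $\phi$. Since $\int\phi(y-a)\phi(y-a')/\phi(y)\,dy=e^{a^\top a'}$,
$$\|f_1-f_2\|_1^2\le\int\frac{(f_1-f_2)^2}{\phi}=\sum_{j>n}\frac{\|\mathbb E\xi^{\otimes j}-\mathbb E\xi'^{\otimes j}\|^2}{j!}\le\sum_{j>n}\frac{C^j}{j!}\le\frac{C'}{N^2}.$$
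Squared Hellinger distance is at most $L^1$ distance, so this replacement costs at most $C/N$.

Finally, round the atoms, weights and $\sigma_k$, and recenter each $U_k$. Locations and scales move by $O(1/N)$, and weights move by $O(1/N)$ in total variation. This also costs at most $C/N$, and the triangle inequality completes the construction.

To pass to Kullback–Leibler divergence, use
$$u\log u-u+1\le C(1+\log^+u)(\sqrt u-1)^2$$
with $u=f/f^\circ$. Both densities lie between $e^{-C(1+\|y\|^2)}$ and $Ce^{-\|y\|^2/C}$. Splitting the integral at $\|y\|^2=C'\log N$ gives
$$\sup_x\mathrm{KL}\big(f(\cdot\mid x)\,\|\,f^\circ(\cdot\mid x)\big)\le Cr_N\log N. \tag{11}$$

**Step 3: Hellinger accuracy.** For a candidate $f'$, let $H_{f'}(x)$ be its Hellinger distance from $f$ at $x$. Put
$$h_k(f')=\mathbb E[\mathbf 1_{Q_k}(X)H_{f'}(X)^2],\qquad \mathcal L_k(f')=\mathbb E_N[\mathbf 1_{Q_k}(X)\log(f/f')].$$
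For fixed $f'$,
$$\mathbb Ee^{-N\mathcal L_k(f')/2}=(1-h_k(f')/2)^N\le e^{-Nh_k(f')/2}.$$
Both $h_k$ and $\mathcal L_k$ depend only on the restriction of $f'$ to $Q_k$. Let $M_k$ be the number of such restrictions. Summing over them and applying Jensen's inequality gives
$$\mathbb E\,h_k(\widehat f)\le\frac{2\log M_k}N+\mathbb E\,\mathcal L_k(\widehat f).$$

By construction, $\lambda_k\log M_k\le w^{-q}(\log N)^C$ and $\lambda_k\mathbb P(X\in Q_k)\le L$ for every $k\ge0$. Optimality gives $\sum_k\lambda_k\mathcal L_k(\widehat f)\le\sum_k\lambda_k\mathcal L_k(f^\circ)$. With (11), we conclude that
$$\sum_{k=0}^K\lambda_k\,\mathbb E\,h_k(\widehat f)\le r_N(\log N)^C. \tag{12}$$

**Step 4: the upper bound.** Fix $k\ge1$ and take $v$ from (4). There is a function $\kappa$ on $Q_k$ such that $|\kappa|\le Cw^{-q}$ and $\int\kappa\pi\,dx=\pi(x_k)$ for every polynomial $\pi$ of degree at most $\ell$. Indeed, take the reproducing kernel of those polynomials in $L^2(Q_k)$, evaluated at $x_k$. The bound follows by rescaling to the unit cube. Put $\mu(dx)=\kappa(x)\,dx$, which has mass one and total variation at most $C$.

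For each realization of $F$, the function
$$x\mapsto\big(v^\top P(x)F(x)\big)\exp\big(izP_k(x)^\top F(x)\big)$$
vanishes at $x_k$ and has $C^\beta(Q_k)$ norm at most $Ce^{C|z|}$. Its Taylor polynomial of degree $\ell$ at $x_k$ therefore integrates to zero against $\mu$. Bounding the remainder gives $|\zeta(z)|\le Cw^\beta e^{C|z|}$. The same argument applies to the fitted model, whose random polynomials have bounded coefficients.

Lemma 3 now applies to the true and fitted models, with a larger constant in place of $L$ and with
$$\delta_k=Cw^\beta+\int H_{\widehat f}\,d|\mu|.$$
By Cauchy–Schwarz and condition (i), $\delta_k^2\le Cr_N+C\lambda_kh_k(\widehat f)$. Integrating the lemma over $X$ and summing over $k$ gives
$$\mathcal R(\widehat g)\le e^{C\sqrt{\log N}\log\log N}\Big(r_N+\sum_{k=0}^K\lambda_kh_k(\widehat f)\Big).$$
Taking expectations and using (12) proves the upper bound.

**Step 5: the lower bound.** Restrict to uniform $X$, standard normal shocks, and $\Theta=(u(X),0)^\top$, where $u$ is deterministic with $\|u\|_{C^\beta}\le L$. Under any mask the target is then $(u(X),0)^\top$.

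Given an estimator $\widehat g$, put $\widehat u(x)=\int_{[0,1]^K}P_1(x)^\top\widehat g(x,y)\,dy$. The conditional density of $D$ is bounded below on $[0,1]^K$, so Jensen's inequality gives $\mathcal R(\widehat g)\ge c\int(\widehat u-u)^2dx$.

In each training task, the pair $(X,K^{-1}\sum_kD_k)$ is sufficient, and it is a Gaussian regression observation of $u$. For $q\ge1$, the minimax integrated squared error over a Hölder ball is at least $cN^{-2\beta/(2\beta+q)}$ (Stone, 1982). For $q=0$, the problem is estimation of a bounded normal mean, whose minimax risk is at least $c/N$. ∎
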